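# A Short Proof of Arcwise Connectedness for Generalized Vector Equilibrium Problems under Strictly Natural Quasi Cone-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Wang proved that the weakly efficient, globally efficient, Henig efficient and superefficient solution sets of a generalized vector equilibrium problem on a compact convex set are arcwise connected. They assume continuity, a diagonal condition, generalized cone-convexity and strict cone-concavity, and, for the last three sets, a suitable base of the ordering cone. This note proves all their conclusions under the same assumptions by writing down a path: a line segment, followed by a curve of maximizers of a gap function. No KKM, fixed point or selection theorem is used. The same path shows that the efficient solution set, which they left open, is arcwise connected under their assumptions on the mapping, even if the cone has no base.

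**Keywords:** generalized vector equilibrium problem; arcwise connectedness; gap function; efficient solution; natural quasi cone-concavity

**MSC:** 49J40; 47J20

## 1. Introduction

Given a subset $K$ of a Banach space $X$, a normed space $Y$ and a multi-valued mapping $F:X\times X\to 2^Y$, the generalized vector equilibrium problem (GVEP) asks for $x\in K$ satisfying
$$F(x,y)\cap(-\Omega)=\emptyset\quad\text{for all }y\in K.$$
Here $\Omega\cup\{0\}$ is a convex cone, and different choices of $\Omega$ give different notions of solution. The question considered here is whether any two solutions can be joined by a path of solutions.

A standard approach replaces (GVEP) by scalar problems indexed by positive functionals $f$, with solution sets $Q(f)$. Gong [1] represented several solution sets as unions of the sets $Q(f)$, and Han and Huang [2] did so for multi-valued mappings. When each $Q(f)$ is a single point depending continuously on $f$, paths are obtained by moving $f$ along segments. Chen and Han [3, Theorem 5.1], for example, argue in this way in set optimization. By a different, nonlinear scalarization, Xu and Zhang [4] obtained path connectedness for strong vector equilibrium problems in a finite-dimensional setting.

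The closest work is that of Li and Wang [5], where $Q(f)$ need not be a single point. Their proof, the only earlier proof of their theorems known to us, has four ingredients:

- nonemptiness of $Q(f)$, from the Fan–KKM theorem;
- lower semicontinuity of $Q$, from a case analysis;
- a criterion from [6] for arcwise connected images, of the kind supplied by Michael's selection theorem;
- four scalar representations of solution sets, quoted from [2].

They leave open the case of the efficient solution set.

Our proof rests on two observations. First, the gap function of the scalar problem has a unique maximizer $s(f)$ even when $Q(f)$ is large. This restores the single-point argument and removes the second and third ingredients. Second, the gap function becomes strictly positive as soon as one moves from a point of $Q(f)$ towards $s(f)$, so $f$ can then be perturbed. As a result, one separation argument replaces the four representations and also covers the efficient solution set.

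In place of the Fan–KKM theorem we use the connectedness of a segment (Lemma 2). That lemma is a known consequence of Sion's minimax theorem [7]. Our short proof of it combines the connectedness idea used by Joó [8] and Komiya [9] with the classical device of a unique best response (see, e.g., [10]). Apart from elementary topology, the only result used without proof is the separation theorem for convex sets.

Section 2 contains the definitions and three elementary lemmas. Section 3 constructs the path and applies it to the five solution sets.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, $K\subseteq X$ is nonempty, compact and convex, $Y\ne\{0\}$ is a real normed space, and $C\subseteq Y$ is a closed convex pointed cone. The dual $Y^*$ carries the norm topology. Write $F(x,K)=\bigcup_{y\in K}F(x,y)$ and
$$C^*=\{f\in Y^*: f\ge0\text{ on }C\},\qquad Q(f)=\{x\in K: f\ge 0\text{ on }F(x,K)\}.$$
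Since a nonzero functional has no local minimum, for every $D\subseteq Y$ and $f\in Y^*\setminus\{0\}$,
$$f\ge0\text{ on }D\quad\Longrightarrow\quad f>0\text{ on }\operatorname{int}D.\tag{1}$$

A *base* of $C$ is a nonempty convex set $B$ with $C=\operatorname{cone}(B)$ and $0\notin\operatorname{cl}B$. When a base is given, $V_B$ denotes a fixed open ball about $0$ of radius less than $\operatorname{dist}(0,B)$. For a neighborhood $U\subseteq V_B$ of $0$, put $C_U(B)=\operatorname{cone}(B+U)$. Its interior contains $C\setminus\{0\}$.

**Definition 1.** A point $x\in K$ is

(i) *weakly efficient* if $F(x,K)\cap(-\operatorname{int}C)=\emptyset$;

(ii) *efficient* if $F(x,K)\cap(-C\setminus\{0\})=\emptyset$;

(iii) *globally efficient* if $F(x,K)\cap(-P\setminus\{0\})=\emptyset$ for some convex pointed cone $P$ with $C\setminus\{0\}\subseteq\operatorname{int}P$;

(iv) *Henig efficient* if $F(x,K)\cap(-\operatorname{int}C_U(B))=\emptyset$ for some neighborhood $U\subseteq V_B$ of $0$;

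(v) *superefficient* if every neighborhood $V$ of $0$ contains $\operatorname{cone}(F(x,K))\cap(U-C)$ for some neighborhood $U$ of $0$.

The corresponding solution sets are $W(K,F)$, $E(K,F)$, $G(K,F)$, $H(K,F)$ and $S(K,F)$, abbreviated to $W,E,G,H,S$.

**Definition 2.** Write $x_t=tx_1+(1-t)x_2$. A mapping $M:K\to2^Y$ is

(i) *natural quasi $C$-convex* if for all $x_1,x_2\in K$ and $t\in[0,1]$, some $\gamma\in[0,1]$ satisfies
$$\gamma M(x_1)+(1-\gamma)M(x_2)\subseteq M(x_t)+C;$$

(ii) *strictly natural quasi $C$-concave* if for all distinct $x_1,x_2\in K$ and $t\in(0,1)$, some $\gamma\in[0,1]$ satisfies
$$M(x_t)\subseteq\gamma M(x_1)+(1-\gamma)M(x_2)+\operatorname{int}C.$$

A real function $u$ is *quasiconvex* if $u(x_t)\le\max\{u(x_1),u(x_2)\}$ for all $x_1,x_2$ and $t\in[0,1]$. It is *strictly quasiconcave* if $u(x_t)>\min\{u(x_1),u(x_2)\}$ whenever $x_1\ne x_2$ and $0<t<1$. In that case it has at most one maximizer.

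A multi-valued mapping is *continuous* if it is upper and lower semicontinuous. A set is *arcwise connected* if any two of its points are joined by a continuous path within it.

The first lemma is a form of Berge's maximum theorem [11], with its usual proof.

**Lemma 1.** *Let $T,Z$ be metric spaces, let $\Phi:T\to2^Z$ be continuous with nonempty compact values, and let $u:T\times Z\to\mathbb R$ be continuous. Then $\max_{z\in\Phi(t)}u(t,z)$ is continuous in $t$. If the maximizer is unique for every $t$, it is also continuous in $t$. The same holds for minima.*

**Proof.** Let $t_n\to t$, and let $z_n$ be a maximizer at $t_n$. Upper semicontinuity gives $\operatorname{dist}(z_n,\Phi(t))\to0$. Hence every subsequence of $(z_n)$ has a further subsequence converging to some $z\in\Phi(t)$. For $w\in\Phi(t)$, lower semicontinuity gives $w_n\in\Phi(t_n)$ with $w_n\to w$. Passing to the limit in $u(t_n,z_n)\ge u(t_n,w_n)$ shows that $z$ is a maximizer at $t$. Both assertions follow. For minima, use $-u$. $\square$

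**Lemma 2.** *Let $\varphi:K\times K\to\mathbb R$ be continuous, strictly quasiconcave in its first variable and quasiconvex in its second, with $\varphi(y,y)\ge0$ for all $y\in K$. Then some $x_0\in K$ satisfies $\varphi(x_0,y)\ge0$ for all $y\in K$.*

**Proof.** Let $b(y)$ be the unique maximizer of $\varphi(\cdot,y)$. It is continuous in $y$ by Lemma 1. Choose $y_0$ minimizing $\varphi(b(y),y)$, and put $x_0=b(y_0)$ and $v=\varphi(x_0,y_0)$. Then $v\ge\varphi(y_0,y_0)\ge0$.

Given $y_1\in K$, consider the closed sets
$$A_i=\{y\in[y_0,y_1]:\varphi(b(y),y_i)\ge v\},\qquad i=0,1.$$
We have $y_i\in A_i$. The two sets cover the segment $[y_0,y_1]$, because on it
$$v\le\varphi(b(y),y)\le\max\{\varphi(b(y),y_0),\varphi(b(y),y_1)\}.$$
As the segment is connected, they have a common point $y$. Since $y\in A_0$, the point $b(y)$ maximizes $\varphi(\cdot,y_0)$, so $b(y)=x_0$. Since $y\in A_1$, we get $\varphi(x_0,y_1)\ge v\ge0$. $\square$

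The next lemma records the easy inclusions among the solution sets (cf. [1,2]). It requires no assumption on $F$.

**Lemma 3.**

(i) *$G$, $S$ and, when $C$ has a base, $H$ are contained in $E$. Moreover, $E\subseteq W$.*

(ii) *If $B$ is a base of $C$ and $f\in Y^*$ satisfies $f\ge1$ on $B$, then $Q(f)\subseteq G\cap H$. If $B$ is bounded, then also $Q(f)\subseteq S$.*

**Proof.** (i) The set $C\setminus\{0\}$ contains $\operatorname{int}C$ and is contained in both $P\setminus\{0\}$ and $\operatorname{int}C_U(B)$. This gives $G,H\subseteq E\subseteq W$. If $0\ne z\in F(x,K)\cap(-C)$, then $\operatorname{cone}(F(x,K))\cap(U-C)$ contains the unbounded ray $\mathbb R_+z$ for every $U$, so $x\notin S$.

(ii) Let $x\in Q(f)$. The cone $P=\{0\}\cup\{f>0\}$ shows that $x\in G$. For $U=V_B\cap\{f>-1\}$ we have $f\ge0$ on $C_U(B)$, so $x\in H$ by (1).

Suppose that $\|b\|\le m$ on $B$. Then $\|c\|\le mf(c)$ on $C$. If $z=u-c\in\operatorname{cone}(F(x,K))$ with $c\in C$, then $f(c)\le f(u)$, and so
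$$\|z\|\le\|u\|+mf(u)\le(1+m\|f\|)\|u\|.$$
Taking for $U$ a sufficiently small ball shows that $x\in S$. $\square$

## 3. Arcwise Connectedness

We use the assumptions common to Theorems 1–3 of [5]:

- **(A1)** $F(x,x)\subseteq C$ for all $x\in K$;
- **(A2)** $F(\cdot,y)$ is strictly natural quasi $C$-concave on $K$ for all $y\in K$;
- **(A3)** $F(x,\cdot)$ is natural quasi $C$-convex on $K$ for all $x\in K$;
- **(A4)** on $K\times K$, the mapping $F$ is continuous and its values are nonempty and compact;
- **(A5)** $F(x,K)+C$ is convex for all $x\in K$.

**Remark 1.** If $K$ is a single point, all its subsets are arcwise connected. Otherwise (A2) and (A4) force $\operatorname{int}C\neq\emptyset$. We may therefore assume $\operatorname{int}C\ne\emptyset$ throughout this section. Then $C^*\setminus\{0\}$ is nonempty by separation, and convex by (1).

For $f\in C^*\setminus\{0\}$ and $x\in K$, define the *gap function*
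$$g(f,x)=\inf\{f(z):z\in F(x,K)\}.$$
Thus $Q(f)=\{x\in K:g(f,x)\ge0\}$.

**Lemma 4.** *Assume (A1)–(A4). Then $g$ is continuous and each $g(f,\cdot)$ is strictly quasiconcave. Its unique maximizer $s(f)$ depends continuously on $f\in C^*\setminus\{0\}$ and belongs to $Q(f)$.*

**Proof.** Put $\varphi_f(x,y)=\min\{f(z):z\in F(x,y)\}$, so that $g(f,x)=\min_{y\in K}\varphi_f(x,y)$. By Lemma 1, $\varphi_f(x,y)$ is continuous in $(f,x,y)$, and then $g$ is continuous too.

Apply $f$ to the inclusions of Definition 2 and take minima. From (A3), for some $\gamma\in[0,1]$,
$$\varphi_f(x,y_t)\le\gamma\varphi_f(x,y_1)+(1-\gamma)\varphi_f(x,y_2),$$
so $\varphi_f(x,\cdot)$ is quasiconvex. From (A2), for $x_1\ne x_2$ and $0<t<1$,
$$\varphi_f(x_t,y)>\min\{\varphi_f(x_1,y),\varphi_f(x_2,y)\}\ge\min\{g(f,x_1),g(f,x_2)\}.$$
The first inequality is strict because the minimum over $F(x_t,y)$ is attained and $f>0$ on $\operatorname{int}C$. Thus $\varphi_f(\cdot,y)$ is strictly quasiconcave. Choosing $y$ to minimize $\varphi_f(x_t,\cdot)$ shows the same for $g(f,\cdot)$.

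Hence $s(f)$ is well defined, and it is continuous by Lemma 1. Finally, $\varphi_f(y,y)\ge0$ by (A1), so Lemma 2 gives $g(f,s(f))\ge0$. $\square$

**Theorem 1.** *Assume (A1)–(A5). Let $\Sigma\subseteq W$, and suppose that some $e\in C^*\setminus\{0\}$ satisfies*
$$Q(e+h)\subseteq\Sigma\quad\text{for all }h\in C^*.\tag{2}$$
*Then $\Sigma$ is arcwise connected.*

**Proof.** We join an arbitrary $x\in\Sigma$ to the point $s(e)$ within $\Sigma$.

*Step 1: separation.* Since $x\in W$ and $C+\operatorname{int}C\subseteq\operatorname{int}C$, the convex set $F(x,K)+C$ misses the open convex set $-\operatorname{int}C$. Hence some $f\in Y^*\setminus\{0\}$ satisfies
$$f(z)\ge-\lambda f(c)\quad\text{for all }z\in F(x,K),\ c\in\operatorname{int}C,\ \lambda>0.$$
Letting $\lambda\to\infty$ gives $f\ge0$ on $\operatorname{int}C$, hence on its closure $C$. Letting $\lambda\to0$ gives $g(f,x)\ge0$.

Put $f_t=(1-t)f+te\in C^*\setminus\{0\}$ for $t\in[0,1]$. By (2),
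$$Q(f_t)=Q\Big(e+\frac{1-t}{t}f\Big)\subseteq\Sigma\qquad(0<t\le1).\tag{3}$$

*Step 2: the segment from $x$ to $s(f)$.* Let $x'\in[x,s(f)]$ with $x'\ne x$. Since $s(f)$ is the unique maximizer of the strictly quasiconcave function $g(f,\cdot)$,
$$g(f,x')>g(f,x)\ge0.$$
By continuity, $g(f_t,x')>0$ for small $t>0$, so $x'\in\Sigma$ by (3). Thus $[x,s(f)]\subseteq\Sigma$.

*Step 3: the curve from $s(f)$ to $s(e)$.* The path $t\mapsto s(f_t)$ is continuous on $[0,1]$. It lies in $\Sigma$ at $t=0$ by Step 2, and for $t>0$ by Lemma 4 and (3). $\square$

Theorems 1–3 of [5] are the three parts of the next result.

**Theorem 2.** *Assume (A1)–(A5).*

(i) *If $\operatorname{int}C\ne\emptyset$, then $W(K,F)$ is arcwise connected.*

(ii) *If $C$ has a base, then $G(K,F)$ and $H(K,F)$ are arcwise connected.*

(iii) *If $C$ has a bounded base, then $S(K,F)$ is arcwise connected.*

**Proof.** For (i), condition (2) holds with $\Sigma=W$ and any $e\in C^*\setminus\{0\}$, by (1).

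For (ii) and (iii), let $B$ be the given base. Separating $0$ from $\operatorname{cl}B$ gives $e\in C^*\setminus\{0\}$ with $e\ge1$ on $B$. Then $e+h\ge1$ on $B$ for all $h\in C^*$. By Lemma 3, Theorem 1 applies to $G$ and $H$, and also to $S$ when $B$ is bounded. $\square$

This completes the proof of the results of [5]. The next theorem answers the question raised in Section 4 of that paper.

**Theorem 3.** *Assume (A1)–(A5). Then $E(K,F)$ is arcwise connected.*

**Proof.** Let $N=(-F(K\times K))\cap(C\setminus\{0\})$. If $N=\emptyset$, then $E=K$, which is convex. Suppose that $N\ne\emptyset$. The set $F(K\times K)$ is compact by (A4), so $N$ is a separable metric space.

For each $c\in N$ we have $-c\notin C$, so separation gives $f_c\in C^*$ with $\|f_c\|=1$ and $f_c(c)>0$. Countably many of the open sets $\{f_c>0\}$ cover $N$, say those indexed by $c_1,c_2,\dots$. Then
$$e=\sum_n2^{-n}f_{c_n}$$
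converges in $Y^*$, belongs to $C^*$ and is positive on $N$. For every $h\in C^*$, the functional $e+h$ is negative on $-N$, so $Q(e+h)\subseteq E$. Since $E\subseteq W$, Theorem 1 applies. $\square$

Two examples show the roles of the two parts of the path. In both, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, and $F$ is single-valued and continuous. Its components are nonnegative on the diagonal, strictly concave in $x$ and convex in $y$, so (A1)–(A5) hold.

**Example 1.** Let $K=[-2,2]$ and $F(x,y)=\{(y^2-x^2+4,\ y^2-x^2+1)\}$. For $f=(1-t,t)$ with $t\in[0,1]$, we have $g(f,x)=4-3t-x^2$. Each $Q(f)$ is a nondegenerate interval and $s(f)=0$, so the path consists of the segment alone. Here $W=[-2,2]$, while $E=(-2,2)$.

**Example 2.** Let $K=[0,1]^2$ and $F(x,y)=\{p(y)-p(x)\}$, where
$$p(x)=\big(x_1^2+x_2^2,\ (x_1-1)^2+2(x_2-1)^2\big).$$
For $f=(1-t,t)$ with $t\in[0,1]$, the set $Q(f)$ consists of the single point $s(f)=\big(t,\frac{2t}{1+t}\big)$. By (1) and the argument of Step 1, these points make up $W$. Thus $W$ is a nonconvex arc of a hyperbola, and the path consists of the curve alone.

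## 4. Conclusions

For compact convex $K$ and under (A1)–(A5), one two-piece path proves all the arcwise connectedness theorems of Li and Wang, with their assumptions on the cone. It also settles the case of the efficient solution set under (A1)–(A5) alone. The strictness in (A2) is essential to this argument, since it makes the maximizers unique and gives the positive gap in Step 2. We make no claim when (A2) is replaced by its non-strict version.
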